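# A Short Proof of Zagrodny's Theorem on the Weak\* Convergence of Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zagrodny proved that if continuous convex functions on an open subset of a Banach space converge pointwise to a continuous convex function which is Gâteaux differentiable at $\bar x$, then their subgradients at points tending to $\bar x$ converge weakly\* to the derivative. We prove this, under his weaker one-sided convergence hypothesis, from three subgradient inequalities and one application of the linear Banach–Steinhaus theorem. For spaces with a uniformly Gâteaux differentiable norm we also prove directly his results on Moreau envelopes of proper lower semicontinuous convex functions.

**Keywords:** Convex functions, subgradients, weak\* convergence, Banach–Steinhaus theorem, Moreau envelope, uniformly Gâteaux differentiable norm.

**2020 Mathematics Subject Classification:** 49J52.

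## 1. Introduction

When a convex function is approximated by other convex functions, one wants its subgradients to be approximated as well. In reflexive spaces Attouch's theorem provides this in the norm topology under Mosco convergence, see [1]. Outside that class one turns to the weak\* topology. For weakly compactly generated spaces, and under additional boundedness assumptions, such results are given in [12] and [4]. Recently Zagrodny [13, Theorem 3.1] showed that any Banach space will do, provided that the functions are continuous, converge pointwise (a one-sided condition suffices), and have a limit which is Gâteaux differentiable at the point considered. He applied this to Moreau envelopes in [13, Theorem 4.2].

The proof in [13] first uses Baire's theorem to bound the functions uniformly on a ball. It then derives a common Lipschitz constant, and finally identifies weak\* cluster points supplied by the Banach–Alaoglu theorem. The last step can be replaced by the difference quotient argument that Rockafellar used in finite dimensions, see [8, Theorem 24.5]. This gives the shortest earlier route we know. It still depends on the first two steps, that is, on the equi-Lipschitz theorem for pointwise bounded families of continuous convex functions, see [5], [14, Theorem 2.2.22] and [3, Theorem 7.1].

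Here all three steps are dispensed with, see Theorem 3.1 below. The proof needs no preparatory lemma, no uniform bound on the functions and no compactness. Each subgradient is an $\varepsilon_n$-subgradient at the limit point, with an explicit $\varepsilon_n$, and the Banach–Steinhaus theorem for linear functionals forces $\varepsilon_n\to0$. Then Rockafellar's argument applies at a fixed point. The ingredients are classical, and only their combination is offered as new. Passing to $\varepsilon$-subgradients at another point is the transportation formula of convex analysis. Our normalization by $1+\varepsilon_n$ is modelled on a standard proof that monotone operators are locally bounded, see [15, Proposition 26.4].

For a uniformly Gâteaux differentiable norm, the differentiability of Moreau envelopes of convex functions is deduced in [13] from [6, Theorem 3.2], a result on Clarke and Dini derivatives. We prove it by estimating second differences, a familiar device for infimal convolutions (see [10] for their smoothness). The convergence theorem for envelopes follows, see Theorem 4.2. The same estimate treats a finite pointwise limit of envelopes which is not assumed to be an envelope itself, see Theorem 4.3.

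## 2. Preliminaries

In what follows $E$ is a real Banach space with dual $E^*$. For a convex function $g$ on $U\subset E$, finite at $x$, we write $x^*\in\partial g(x)$ if $\langle x^*,u-x\rangle\le g(u)-g(x)$ for all $u\in U$. We call $x^*\in E^*$ the Gâteaux derivative of a function $g$ at $x$ if
$$\lim_{t\downarrow0}t^{-1}\big(g(x+th)-g(x)\big)=\langle x^*,h\rangle\quad\text{for all }h\in E .$$
Second differences are denoted by
$$\Delta g(x;h):=g(x+h)+g(x-h)-2g(x).$$
They are even in $h$, and nonnegative when $g$ is convex.

We use the following textbook facts, see [2, 7, 9].

- **(F1)** A continuous convex function on an open convex set has a subgradient at every point.
- **(F2)** (Banach–Steinhaus) If $y_n^*\in E^*$ and $\sup_n|\langle y_n^*,h\rangle|<\infty$ for every $h\in E$, then $\sup_n\|y_n^*\|<\infty$.
- **(F3)** A proper lower semicontinuous convex function on $E$ has a continuous affine minorant. A real-valued convex function on $E$ which is locally bounded above is locally Lipschitz.

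Theorem 3.1 needs only (F1) and (F2). The rest of this section is used only in Section 4.

For $h\in E$ and $s>0$ put
$$\eta_h(s):=\sup_{\|u\|=1}s^{-1}\big(\|u+sh\|+\|u-sh\|-2\big).$$
By convexity, $\eta_h$ is nonnegative and nondecreasing. The norm is *uniformly Gâteaux differentiable* if $\eta_h(s)\to0$ as $s\downarrow0$ for each $h$. In that case, for every $R>0$,
$$\omega_{R,h}(t):=t\|h\|^2+2\sqrt t\,\|h\|+R\,\eta_h(\sqrt t)\longrightarrow0\quad\text{as }t\downarrow0 .$$
The next lemma is a version for balls of [6, Remark 3.1], which concerns annuli.

**Lemma 2.1.** *Let $\lambda>0$ and $q:=\frac1{2\lambda}\|\cdot\|^2$. If $\|y\|\le R$, $h\in E$ and $t>0$, then*
$$\Delta q(y;th)\le\lambda^{-1}t\,\omega_{R,h}(t).$$

**Proof.** Put $D:=\|y+th\|+\|y-th\|-2\|y\|$, so that $0\le D\le2t\|h\|$. Expanding the squares gives
$$2\lambda\,\Delta q(y;th)=(\|y+th\|-\|y\|)^2+(\|y-th\|-\|y\|)^2+2\|y\|D\le2t^2\|h\|^2+2\|y\|D .$$
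If $\|y\|\le\sqrt t$, then $\|y\|D\le2t\sqrt t\,\|h\|$. Otherwise homogeneity gives $D\le t\,\eta_h(t/\|y\|)\le t\,\eta_h(\sqrt t)$, so $\|y\|D\le Rt\,\eta_h(\sqrt t)$. □

The *Moreau envelope* of $f:E\to\mathbb R\cup\{\infty\}$ of index $\lambda>0$ is
$$e_\lambda f(x):=\inf_{y\in E}\big(f(x-y)+q(y)\big). \tag{1}$$

**Proposition 2.2.** *Suppose that the norm of $E$ is uniformly Gâteaux differentiable, $f:E\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex, and $\lambda>0$. Then $e:=e_\lambda f$ is finite, convex, locally Lipschitz and Gâteaux differentiable on $E$. Moreover, if $z^*\in\partial e(x)$, $\|z^*\|\le L$ and $R:=2\lambda L+1$, then*
$$0\le\frac{e(x+th)-e(x)}t-\langle z^*,h\rangle\le\lambda^{-1}\omega_{R,h}(t)\quad\text{for all }h\in E,\ t>0. \tag{2}$$

**Proof.** Since $f$ has a continuous affine minorant, $e>-\infty$. Also $e\le f(z)+q(\cdot-z)$ for any $z$ with $f(z)<\infty$, and $e$ is convex as a partial infimum of a jointly convex function. By (F3) and (F1), $e$ is locally Lipschitz and has a subgradient at every point. It therefore suffices to prove (2).

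Since $f\ge e$, for $\|y\|>R$ we have
$$f(x-y)+q(y)\ge e(x)-L\|y\|+q(y)\ge e(x)+\tfrac1{2\lambda}.$$
Thus the infimum in (1) may be restricted to $\|y\|\le R$. For such $y$, the inequalities $e(x\pm th)\le f(x-y)+q(y\pm th)$ and Lemma 2.1 give
$$e(x+th)+e(x-th)\le2\big(f(x-y)+q(y)\big)+\lambda^{-1}t\,\omega_{R,h}(t).$$
Taking the infimum, we obtain $\Delta e(x;th)\le\lambda^{-1}t\,\omega_{R,h}(t)$. The two numbers $e(x\pm th)-e(x)\mp t\langle z^*,h\rangle$ are nonnegative and their sum is $\Delta e(x;th)$. This proves (2). □

## 3. Weak\* convergence of subgradients at a point of differentiability

The following is [13, Theorem 3.1], except that $f$ is not required to be convex or continuous.

**Theorem 3.1.** *Let $E$ be a Banach space, $U\subset E$ an open set and $\bar x\in U$. Let $f_1,f_2,\ldots:U\to\mathbb R$ be continuous convex functions, and let $f:U\to\mathbb R$ satisfy*

(i) $\lim_{n\to\infty}f_n(\bar x)=f(\bar x)$;

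(ii) $\limsup_{n\to\infty}f_n(u)\le f(u)$ *for all $u\in U$.*

*Suppose that $f$ has Gâteaux derivative $x^*$ at $\bar x$. If $v_n\to\bar x$ and $v_n^*\in\partial f_n(v_n)$ for all $n$, then*
$$\lim_{n\to\infty}\langle v_n^*,h\rangle=\langle x^*,h\rangle\quad\text{for all }h\in E .$$

**Proof.** Shrinking $U$ and discarding finitely many indices, we may assume that $U=\bar x+B$, where $B$ is an open ball centred at $0$. Choose $z_n^*\in\partial f_n(\bar x)$ and put
$$\varepsilon_n:=\langle v_n^*-z_n^*,\,v_n-\bar x\rangle .$$
For $h\in B$, add the inequalities
$$\langle v_n^*,\bar x+h-v_n\rangle\le f_n(\bar x+h)-f_n(v_n),\qquad\langle z_n^*,v_n-\bar x\rangle\le f_n(v_n)-f_n(\bar x).$$
The value $f_n(v_n)$ cancels, leaving
$$\langle v_n^*,h\rangle\le f_n(\bar x+h)-f_n(\bar x)+\varepsilon_n . \tag{3}$$
Taking $h=0$ shows that $\varepsilon_n\ge0$.

Adding $\langle z_n^*,-h\rangle\le f_n(\bar x-h)-f_n(\bar x)$ to (3), and using both $h$ and $-h$, we get
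$$|\langle v_n^*-z_n^*,h\rangle|\le\Delta f_n(\bar x;h)+\varepsilon_n .$$
By (i) and (ii), $\sup_n\Delta f_n(\bar x;h)<\infty$. Hence the functionals $y_n^*:=(v_n^*-z_n^*)/(1+\varepsilon_n)$ are pointwise bounded on $B$, and so on $E$. By (F2) they are bounded in norm. Therefore
$$\frac{\varepsilon_n}{1+\varepsilon_n}=\langle y_n^*,v_n-\bar x\rangle\longrightarrow0,$$
that is, $\varepsilon_n\to0$.

Now let $h\in E$ and apply (3) to $th$, with $t>0$ small. By (i) and (ii),
$$\limsup_{n\to\infty}\langle v_n^*,h\rangle\le\frac{f(\bar x+th)-f(\bar x)}t .$$
The right-hand side tends to $\langle x^*,h\rangle$ as $t\downarrow0$. The same bound for $-h$ finishes the proof. □

**Remark 3.2.** Completeness entered only through (F2), and it cannot be dropped: the theorem is false in every normed space in which (F2) fails.

Indeed, such a space carries a pointwise bounded sequence of continuous linear functionals $a_n^*$ with $\|a_n^*\|\to\infty$. After division by $\|a_n^*\|^{1/2}$ we may also assume that $a_n^*\to0$ pointwise. Choose $v_n\to0$ with $\langle a_n^*,v_n\rangle=2$, and a continuous linear functional $b^*\neq0$. The functions
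$$f_n:=\max\{0,\langle a_n^*+b^*,\cdot\rangle-1\}$$
converge pointwise to $f:=\max\{0,\langle b^*,\cdot\rangle-1\}$, whose derivative at $0$ is $0$. However, $a_n^*+b^*\in\partial f_n(v_n)$ for large $n$, and these subgradients converge weakly\* to $b^*$.

## 4. Derivatives of Moreau envelopes and their weak\* limits

We first fix the meaning of the envelope of a function defined only on an open set, following [13, Remark 4.1].

**Remark 4.1.** Let $U\subset E$ be open and convex, and let $f:U\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and convex. Extend $f$ by $\infty$ outside $U$, and let $\bar f$ be the greatest lower semicontinuous minorant of the extension. Then $\bar f$ is convex, and it equals $f$ on $U$ because $U$ is open. A lower semicontinuous convex function which is finite at some point never takes the value $-\infty$, so $\bar f$ is proper. We set $e_\lambda f:=e_\lambda\bar f$. When the norm is uniformly Gâteaux differentiable, Proposition 2.2 applies to this envelope.

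The next statement is [13, Theorem 4.2].

**Theorem 4.2.** *Let $E$ be a Banach space with a uniformly Gâteaux differentiable norm, $U\subset E$ an open convex set, $\bar x\in U$ and $\lambda>0$. Let $f,f_1,f_2,\ldots:U\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and convex, and suppose that*

(i) $\lim_{n\to\infty}e_\lambda f_n(\bar x)=e_\lambda f(\bar x)$;

(ii) $\limsup_{n\to\infty}e_\lambda f_n(u)\le e_\lambda f(u)$ *for all $u\in U$.*

*Then $e_\lambda f$ has a Gâteaux derivative $x^*$ at $\bar x$, and $v_n^*\to x^*$ weakly\* whenever $v_n\to\bar x$ and $v_n^*\in\partial(e_\lambda f_n)(v_n)$ for all $n$.*

**Proof.** By Proposition 2.2, all the envelopes are finite, continuous, convex and Gâteaux differentiable. Apply Theorem 3.1 to their restrictions to $U$. □

In Theorem 4.2 the limit is itself an envelope, whereas the abstract of [13] asks only that the envelopes converge pointwise. Estimate (2) covers that formulation too, as long as the limit is finite.

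**Theorem 4.3.** *Let $E$, $U$, $\bar x$, $\lambda$ and $f_1,f_2,\ldots$ be as in the first two sentences of Theorem 4.2. Suppose that $g(u):=\lim_{n\to\infty}e_\lambda f_n(u)$ exists and is finite for every $u\in U$. Then $g$ has a Gâteaux derivative $x^*$ at $\bar x$, and $v_n^*\to x^*$ weakly\* whenever $v_n\to\bar x$ and $v_n^*\in\partial(e_\lambda f_n)(v_n)$ for all $n$.*

**Proof.** Choose $z_n^*\in\partial(e_\lambda f_n)(\bar x)$. For small $h$, the inequalities
$$\langle z_n^*,\pm h\rangle\le e_\lambda f_n(\bar x\pm h)-e_\lambda f_n(\bar x)$$
show that $\langle z_n^*,h\rangle$ is bounded in $n$. By (F2), $L:=\sup_n\|z_n^*\|<\infty$. Thus (2) holds for all the envelopes with the same $R$.

Fix $h\in E$ and, for small $t>0$, put $Q(t):=t^{-1}\big(g(\bar x+th)-g(\bar x)\big)$. Letting $n\to\infty$ in (2) gives
$$Q(t)-\lambda^{-1}\omega_{R,h}(t)\le\liminf_{n\to\infty}\langle z_n^*,h\rangle\le\limsup_{n\to\infty}\langle z_n^*,h\rangle\le Q(t).$$
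Since $\omega_{R,h}(t)\to0$, the limit $\langle x^*,h\rangle:=\lim_n\langle z_n^*,h\rangle$ exists and equals $\lim_{t\downarrow0}Q(t)$. The functional $x^*$ is linear with $\|x^*\|\le L$, so it is the Gâteaux derivative of $g$ at $\bar x$. Theorem 3.1 gives the remaining assertion. □

For further background on Moreau envelopes in Banach spaces we refer to [6, 11].
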